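# THE WORST-CASE ERROR OF THE NEAREST NEIGHBOR FUNCTION FITTING ALGORITHM UNDER FEEDBACK, WITH APPLICATIONS TO SYSTEM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

Georgiev's nearest neighbor algorithm, which weights each output by an adjacent spacing, is studied when new inputs may depend on earlier outputs while all spacings stay of order $1/n$. For i.i.d. errors $Z_i$, under the growth and moment conditions of the nonrandom theory, the largest almost sure upper limit of the error is determined by a recursion. It is positive for all attainable asymptotic spacing constants, and equals $\mathbf E|Z_1|/4$ for the best ones. Averaging $m$ spacings reduces it to the order $m^{-1/2}$. Consequences for frequency response identification are given.

## 1. INTRODUCTION

Consider the identification of a system $g$ from the observations

$$(1)\qquad (X_i,Y_i),\qquad Y_i=g(X_i)+Z_i,$$

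where $X_i$ is the input and $Z_i$ is noise. Georgiev [8] estimated $g$ by a kernel sum whose bandwidth is a nearest neighbor distance and whose weights are the spacings between the inputs. He proved strong pointwise convergence for nonrandom inputs with spacings between $\alpha/n$ and $\beta/n$. An experimenter who refines a grid, however, usually looks at the readings first. Does the algorithm still converge if the spacing conditions are respected?

It need not, because the weight of a reading is changed by inputs inserted later. Under the assumptions stated in Section 2 we find the exact worst-case error for every attainable pair of asymptotic spacing constants. A single design attains it at all interior continuity points of $g$. In Section 3 we show that continuous, scale-free weights formed from a fixed number of neighboring spacings always fail, and that averaging a growing number of spacings restores convergence. In Section 4 a simple refinement rule, which uses no knowledge of $g$, makes the algorithm converge to a wrong function.

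The closest earlier results concern the ordinary nearest neighbor rule. Goetz and Tewari [10] make it inconsistent by surrounding the points carrying one label with very close neighbors; the idea of shrinking the cells of unwanted readings is already present there. Bhattacharjee, So and Dasgupta [3] show that the rule can fail under adaptive sampling, and prove consistency when the inputs are smoothed. See also the bisection attack of Ben-Eliezer and Yogev [2]. Such failures require clustered inputs: under our spacing conditions the ordinary rule converges (Remark 2). The failure studied here occurs even with the most even spacing that a sequence can have.

## 2. THE ALGORITHM AND ITS WORST-CASE LIMIT

Let $g$ be bounded on $[0,1]$. Let the errors be independent copies of $Z$, where $\mathbf EZ=0$ and $\mathbf EZ^2=\sigma^2>0$, and let $Z'$ be a further copy. A *feedback design* is a sequence of distinct inputs $X_0=0,X_1=1,X_2,\dots$ in $[0,1]$ such that, for some filtration, $X_i$ is $\mathcal F_{i-1}$-measurable, while $Z_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

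At time $n$, let $x_0<\dots<x_n$ be the ordered inputs, with outputs $y_i$ and errors $z_i$. They determine $n$ *gaps* of lengths $d_i=x_i-x_{i-1}$; put $d_i=0$ for other indices. Let $\delta_n$ and $\Delta_n$ be the least and greatest gap lengths. We require, with probability 1,

$$(2)\qquad \liminf n\delta_n\ge\alpha>0,\qquad \limsup n\Delta_n\le\beta<\infty .$$

By a theorem of de Bruijn and Erdős [4], this is possible exactly when $\alpha\le1/\ln4$ and $\beta\ge1/\ln2$. The sequence $\log_2(2n-1)\bmod 1$ attains both constants.

Let $r_n$ be the distance from $x$ to its $k_n$th nearest input. Let $K$ be a bounded probability density, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. The algorithm is

$$(3)\qquad g_n(x)=\frac1{r_n}\sum_{i=0}^n w_i\,y_i\,K\Big(\frac{x-x_i}{r_n}\Big),$$

$$(4)\qquad w_i=\theta d_i+(1-\theta)d_{i+1},\qquad 0\le\theta\le1 .$$

For $\theta=1$ these are the weights of Priestley and Chao [13], and (3) is Georgiev's algorithm, summed over all inputs as in his proof. The value $\theta=1/2$ corresponds to Gasser and Müller [7]. General nonrandom weights are treated in [9]. For independent random inputs, spacing weights are known to inflate the variance by a constant factor [5].

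Throughout the paper we assume that, for some $0<t<1$ and some $p\ge2$ with $p>1/t$,

$$(5)\qquad k_n/n\to0,\qquad k_n^{-1}=O(n^{-t}),\qquad \mathbf E|Z|^p<\infty .$$

The conditions of [8] are the case $p=1+1/t$.

The answer is expressed by a splitting game. Fix $\rho\ge2$. For a gap of length $L\ge1$, with errors $z$ and $z'$ at its left and right ends, let $V(L,z,z')$ be the largest of the numbers

$$(6)\qquad L[(1-\theta)z+\theta z'],\qquad\text{if }L\le\rho\quad\text{(stop)},$$

$$(7)\qquad \mathbf E[V(a,z,Z)+V(L-a,Z,z')],\qquad\text{if }\min(a,L-a)\ge\max(1,L/\rho)\quad\text{(split at }a).$$

Some decision is always allowed, and a split shortens a gap by at least 1. So induction on $\lfloor L\rfloor$ defines $V$. The same induction shows that $V$ is nondecreasing in $\rho$, and Lipschitz with constant $(1-\theta)\rho$ in $z$ and $\theta\rho$ in $z'$. By Fatou's lemma and the closedness of the constraints, it also shows that $V$ is jointly upper semicontinuous in $(\rho,L,z,z')$. Hence the maximum is attained. Stopping whenever this is optimal, and otherwise taking the least optimal $a$, is a Borel optimal policy. Put

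$$v(L)=\mathbf EV(L,Z,Z'),\qquad B(\rho)=\sup_{L\ge1}v(L)/L .$$

Halving gives $v(2L)\ge2v(L)$, and $v\ge0$. Finally, let $e(\rho)$ be the root of $e=(\rho-1)\mathbf E(Z-e)^+$. This is an expectile of $Z$, whose role as an extremal reweighted mean is known [1].

**Theorem 1.** Let $0<\alpha\le1/\ln4$, $\beta\ge1/\ln2$ and $\rho=\beta/\alpha$, and let the weights be (4).

(a) For every feedback design satisfying (2), with probability 1,

$$(8)\qquad \limsup_{n\to\infty}g_n(x)\le g(x)+B(\rho)$$

at every continuity point $x\in(0,1)$ of $g$.

(b) Some feedback design satisfying (2), depending on $g$ and the law of $Z$, gives equality in (8) at all these points with probability 1.

(c) We have

$$0<\tfrac14\mathbf E|(1-\theta)Z+\theta Z'|=B(2)\le B(\rho)\le e(\rho).$$

For $\Lambda>\rho$, the number $B(\rho)$ exceeds $\max_{1\le L\le\Lambda}v(L)/L$ by at most $2\rho^2\mathbf E|Z|/\Lambda$. If $\theta=1$ and $Z$ is normal, then $B(\rho)\sim\sigma\sqrt{2\ln\rho}$ as $\rho\to\infty$.

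Replacing $Z$ by $-Z$ gives the corresponding lower limit. We have no closed form for $B(\rho)$ when $\rho>2$.

The proof uses two lemmas, valid for every design satisfying (2). Below, $J$ denotes a subinterval of $[0,1]$. A quantity depending on $n$ and $J$ is *negligible* if, with probability 1, it is $o(|J|+n^{t-1})$ uniformly in $J$.

**Lemma 1.** For each $n$, let at most $n^2$ sequences $\phi_0,\dots,\phi_n$ of random functions be given. Suppose that $\phi_i$ is $\mathcal F_{i-1}$-measurable, has mean zero under the law of $Z$, and satisfies $|\phi_i(z)|\le\lambda(1+|z|)$ with one constant $\lambda$. Then

$$\frac1n\sum_{i\le n,\ X_i\in J}\phi_i(Z_i)$$

is negligible, uniformly over the sequences.

*Proof.* Put $M=n^{1/p}$. By the Borel–Cantelli lemma, $\max_{i\le n}|Z_i|\le M$ for large $n$. Moving the ends of $J$ to multiples of $1/n$ therefore changes the sum by $O(M)=o(n^t)$. Fix one of the $O(n^4)$ pairs consisting of such an interval and a sequence. Let

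$$\chi_i=I_{\{X_i\in J\}},\qquad \xi_i=\chi_i\phi_i(Z_i)I_{\{|Z_i|\le M\}},\qquad s=1/(2\lambda M).$$

Since $|s\xi_i|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbf E(e^{s\xi_i}\mid\mathcal F_{i-1})\le e^{s\eta_n\chi_i}$, where

$$\eta_n=\lambda\mathbf E[1+|Z|;\,|Z|>M]+s\lambda^2\mathbf E(1+|Z|)^2\to0 .$$

By Markov's inequality, $\sum\xi_i>\eta_n\sum\chi_i+6s^{-1}\ln n$ has probability at most $n^{-6}$. Now $\sum\chi_i=O(n|J|+1)$ and $s^{-1}\ln n=o(n^t)$. Apply the Borel–Cantelli lemma, and repeat with $-\phi_i$. $\square$

Applying the lemma to $|z|-\mathbf E|Z|$ gives

$$(9)\qquad \frac1n\sum_{x_i\in J}|z_i|=\frac{\#\{i:x_i\in J\}}n\,\mathbf E|Z|+\text{negligible}.$$

Apply it also to the centered function $(|z|-A)^+$, and use $|z|\le A+(|z|-A)^+$ with $A$ large. For arbitrary sets $S$ of inputs in $J$, and along any sequence of times, we obtain:

$$(10)\qquad \text{if }\ \frac{\#S}n\ \text{ is negligible, then so is }\ \frac1n\sum_{x_i\in S}|z_i| .$$

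For any weights that are uniformly $O(1/n)$, put $\nu_n(J)=\sum_{x_i\in J}w_iz_i$. Let $e_n(x)$ be the sum (3) with $z_i$ in place of $y_i$.

**Lemma 2.** With probability 1, the following hold for all $x\in(0,1)$ and all real $b$.

(i) Let $n\to\infty$ along some sequence. Let $U_n\ni x$ be intervals whose ends have distances from $x$ of larger order than $r_n$. If $\nu_n(J)\le b|J|+o(|J|+n^{t-1})$ uniformly in $J\subset U_n$, then $\limsup e_n(x)\le b$ along the sequence. The analogous lower bound also holds.

(ii) If $w_i\ge0$ and $\sum_{x_i\in J}w_i=|J|+o(k_n/n)$ uniformly in $J$, then $g_n(x)-e_n(x)\to g(x)$ whenever $g$ is continuous at $x$.

*Proof.* By (2), $r_n$ has the exact order $k_n/n$. Thus $r_n\to0$ and $n^{t-1}=O(r_n)$. The sets $J_\zeta=\{y\in[0,1]:K((x-y)/r_n)>\zeta\}$ are intervals, and

$$e_n(x)=\frac1{r_n}\int_0^{K(0)}\nu_n(J_\zeta)\,d\zeta,\qquad \frac1{r_n}\int_0^{K(0)}|J_\zeta\cap U_n|\,d\zeta\to1,\qquad \frac1{r_n}\int_0^{K(0)}|J_\zeta\setminus U_n|\,d\zeta\to0 .$$

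For (i), use the hypothesis on $J_\zeta\cap U_n$, and (9) on the at most two remaining intervals. For (ii), the same formulas show that the coefficients of $g(x_i)$ have total mass tending to 1, and mass tending to 0 outside any fixed neighborhood of $x$. $\square$

*Proof of Theorem 1.* The weights (4) satisfy Lemma 2(ii), so only $\nu_n$ matters. Up to negligible end terms, $\nu_n(J)$ is the sum of the expressions (6), with true lengths, over the gaps in $J$.

*Step 1: values of the game.* Let $\rho=2$. A gap with $L<2$ must stop, so $v(L)=0$. A gap with $L>2$ must be halved, so $v(L)=2v(L/2)$. Also $V(2,z,z')=\max(2W,W)$, where $W=(1-\theta)z+\theta z'$. This gives $B(2)$.

For general $\rho$, put $e=e(\rho)$ and $f(z)=z-e+(\rho-1)(z-e)^+$. Then $\mathbf Ef(Z)=0$, and $L(z-e)\le f(z)$ for $1\le L\le\rho$. Induction gives

$$V(L,z,z')\le eL+(1-\theta)f(z)+\theta f(z'),$$

and hence $B(\rho)\le e(\rho)$.

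Let $\theta=1$, $c\ge0$ and $2\le L\le\rho$. Stop if $z'>c$, and otherwise cut off a right piece of length 1. This gives

$$v(L)\ge(L-1)\mathbf E[Z;Z>c]+\mathbf P(Z\le c)\,v(L-1).$$

Iterating $N\le\rho-1$ times yields $v(\rho)\ge(\rho-N)\,c\,[1-\mathbf P(Z\le c)^N]$. For normal $Z$, take $N=\lfloor\varepsilon\rho\rfloor$ and $c=(1-\varepsilon)\sigma\sqrt{2\ln\rho}$. In the other direction, at $c=\sigma\sqrt{2\ln\rho}$ we have $\rho\,\mathbf E(Z-c)^+\le\sigma/\sqrt{2\pi}<c$, so $e(\rho)<c$. This proves the asymptotic formula.

*Step 2: a pathwise inequality.* If the input $X_i$ makes an allowed split of a gap $(L,z,z')$ at $a$, define

$$\phi_i(y)=V(a,z,y)+V(L-a,y,z')-\mathbf E[V(a,z,Z)+V(L-a,Z,z')].$$

Otherwise put $\phi_i=0$. These functions are predictable, centered and $\rho$-Lipschitz. Suppose a gap is subdivided by allowed splits into pieces of length at most $\rho$. Telescoping gives

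$$(11)\qquad \text{sum of (6) over the final pieces}\ \le\ V(L,z,z')+\sum\phi_i(Z_i),$$

where the last sum runs over these splits. Equality holds under the optimal policy. Moreover,

$$(12)\qquad |V(L,z,z')-v(L)|\le\rho\,[(1-\theta)|z|+\theta|z'|+\mathbf E|Z|].$$

*Step 3: the upper bound.* Fix $\alpha'<\alpha$, $\beta'>\beta$ and $\Lambda>\rho'=\beta'/\alpha'$. Use the game with parameter $\rho'$ and unit of length $\alpha'/n$. Call the gaps present at time $n_0=\lceil\rho'n/\Lambda\rceil$ *roots*.

For large $n$, the roots have length at most $\Lambda$ units, and the gaps at time $n$ have length at most $\rho'$ units. At any time $i\in(n_0,n]$, the gap being split has true length at most $\beta'/i$, and its pieces have true length at least $\alpha'/i$. So all these splits are allowed.

Sum (11) over the roots contained in $J$, of which there are at most $n_0|J|/\alpha'$. The terms $\phi_i(Z_i)$ contribute a negligible amount by Lemma 1. So do the two roots cut by the ends of $J$, by (10). Using (12), and (9) at time $n_0$, we get

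$$\nu_n(J)\le\Big(\max_{1\le L\le\Lambda}\frac{v_{\rho'}(L)}L+\frac{2\rho'^2\mathbf E|Z|}\Lambda\Big)|J|+\text{negligible}.$$

Apply Lemma 2 and let $\rho'\downarrow\rho$ along a sequence. Upper semicontinuity gives

$$\limsup e_n(x)\le\max_{1\le L\le\Lambda}\frac{v_\rho(L)}L+\frac{2\rho^2\mathbf E|Z|}\Lambda .$$

Letting $\Lambda\to\infty$ proves (a). Once (b) is proved, the same inequality gives the remaining assertion of (c).

*Step 4: a self-repairing background rule.* We schedule splits by an auxiliary clock $\tau\ge1$. Splits due at the same clock time are made one after another. Use the coordinate $u=2^y$ for $y\in[0,1]$, and call the length of a gap in this coordinate its *size* $s$. A short gap has true length asymptotic to $s/(u\ln2)$.

A gap is due when $\tau$ reaches $u/s$, with $u$ taken at its left end. Due and overdue gaps are split as follows. If $s=2^{-q}\xi$ with $1\le\xi\le2$, the pieces receive the sizes

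$$2^{-q-1}(\xi\pm d),\qquad d=\min(\eta,\ \xi-1,\ 2-\xi),$$

where $\eta$ is a small tolerance. A gap created by this rule, and not overdue, satisfies

$$(13)\qquad \tfrac12-O(\eta+s)\le\tau s/u\le1 .$$

Call a gap *regular* if its size is a power of 2. Regular gaps are halved in the coordinate $u$. Left undisturbed, the rule produces the sequence of de Bruijn and Erdős.

From any $\xi$, at most $\lceil1/\eta\rceil$ successive steps towards the nearer of 1 and 2 produce a regular gap. Hence, uniformly in the initial gap, the proportion of irregular gaps among its descendants of generation $G$ tends to zero as $G\to\infty$. The lengths of these descendants differ by a factor of at most 4.

Consequently there is a constant $C_j$ with the following property. If (13) holds and the rule operates with $\eta=1/j$ throughout $[\tau/C_j,\tau]$, then at clock time $\tau$ the irregular gaps cover at most

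$$(14)\qquad |J|/j+O(C_j/\tau)$$

of any interval $J$.

*Step 5: the extremal design.* Choose intervals $U_j\subset[0,1]$ with $|U_j|\to0$, such that each $x\in(0,1)$ lies in the middle half of infinitely many of them. Since $v(2L)\ge2v(L)$, we can choose $L_j\ge j\rho$ with $v(L_j)/L_j\ge B(\rho)-1/j$. We work in stages $j=j_0,j_0+1,\dots$, with $j_0$ large. In this step all terms $o(1)$ refer to $j\to\infty$ and have nonrandom bounds.

In stage $j$, follow the background rule with $\eta=1/j$ until $\tau_j=\frac34u_j2^q$, where $u_j$ is the left end of $U_j$ in the coordinate $u$. Take $q$ so large that (13) and (14) apply, and that

$$C_jL_j\le\tau_j^t/j,\qquad k_n/n\le|U_j|/j\quad\text{for }n\ge\tau_j/2 .$$

By (13), all regular gaps contained in $U_j$ now have size $2^{-q}$. Their lengths are $(1+o(1))\lambda$, where $\lambda=2^{-q}/(u_j\ln2)$. Call them the roots of this stage, and put $\tau_j'=\alpha L_j/\lambda>\tau_j$.

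Assign each root the nominal length $L_j$, and subdivide it in proportion by the optimal policy. If the policy splits a piece of nominal length $\ell$, make the split at clock time $\tau_j'\min(1,\rho/\ell)$. All other gaps follow the background rule. Let $n_j$ be the time at which these subdivisions are complete, at clock time $\tau_j'$. Then return all gaps to the background rule and begin the next stage.

We check (2). A piece of nominal length $\ell$ has true length $(1+o(1))\alpha\ell/\tau_j'$. The constraints in (6) and (7), together with (13), therefore show that every gap present at clock time $\tau$ has length between $(\alpha-o(1))/\tau$ and $(\beta+o(1))/\tau$. It remains to show that the number $n$ of gaps satisfies $n/\tau\to1$.

We have $n=\int_1^2du/s(u)$, where $s(u)$ is the size of the gap containing $u$. Between $\tau_j$ and $\tau_{j+1}$, discard $U_j$ and the gaps that were irregular at $\tau_j$. The discarded set has measure $o(1)$, and $1/s(u)=O(\tau)$ on it. Outside it and a further set of measure $o(1)$, (13) forces $s(u)$ to be the unique power of 2 in $(u/2\tau,u/\tau]$. For that choice, writing $\tau=2^lb$ with $1\le b<2$, the integral equals

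$$2^{l+1}(b-1)+2^l(2-b)=\tau .$$

Thus (2) holds.

Finally, let $n=n_j$ and $J\subset U_j$. By (14) and the choice of $L_j$ and $q$, the number of inputs in $J$ that are not interior to a root contained in $J$, divided by $n$, is negligible. This includes the ends of the roots. Apply the equality case of (11) to each root, multiplied by its true length over $L_j$.

The terms $\phi_i(Z_i)$ are negligible by Lemma 1, applied at the beginning and end of the subdivision. By (10) and (12), we may replace $V$ by $v(L_j)$ and ignore the rest of $J$. Hence

$$\nu_{n_j}(J)\ge B(\rho)|J|-o(|J|+n_j^{t-1})\qquad\text{uniformly in }J\subset U_j .$$

Since $r_{n_j}/|U_j|\to0$, Lemma 2 proves (b). $\square$

**Remark 1.** The proof uses only $r_n\to0$ and $n^{t-1}=O(r_n)$, so it covers nonrandom bandwidths with these properties. It also covers the integral form of the Gasser–Müller estimate, whose interval sums differ negligibly from those for $\theta=1/2$. At the best spacing constants the worst-case error is $\mathbf E|Z|/4$ for $\theta=1$, and $\mathbf E|Z+Z'|/8$ for $\theta=1/2$.

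**Remark 2.** The $k_n$ nearest inputs fill an interval of length $O(k_n/n)$. By Lemma 1 with $\phi_i(z)=z$, the plain average of their outputs converges to $g(x)$ with probability 1 at continuity points, for every feedback design satisfying (2). The failure is thus caused by the spacing weights.

## 3. THE MODIFIED ALGORITHM AND ITS CONVERGENCE

One may try to repair (4) by using more spacings. A *local rule of width $m$* has the form

$$(15)\qquad w_i=F(d_{i-m+1},\dots,d_{i+m}),$$

where $F$ is continuous and homogeneous of degree 1, and $F(1,\dots,1)=1$. Negative weights are allowed. The first and last $m$ inputs may receive any weights that are $O(1/n)$. Let $A\ge1$ be the maximum of $|F|$ on $[\frac12,1]^{2m}$. An example with $A=1$ is

$$(16)\qquad w_i=(d_{i-m+1}+\dots+d_i)/m .$$

Averaging over several spacings is a known way of reducing the variance for random inputs; see Hall and Turlach [11]. Under feedback it decides whether the algorithm converges.

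**Theorem 2.** (a) Let $g\equiv0$. For every local rule of width $m$, there is a feedback design satisfying (2) with $\alpha=1/\ln4$ and $\beta=1/\ln2$ such that, with probability 1,

$$\limsup g_n(x)\ge c/\sqrt{Am}\qquad\text{for all }x\in(0,1).$$

Here $c>0$ depends only on the law of $Z$.

(b) Use the weights (16), any bounded $g$, and any feedback design satisfying (2). If $m$ is fixed, then with probability 1

$$\limsup|g_n(x)-g(x)|\le C\sigma/\sqrt m$$

at every continuity point $x\in(0,1)$, where $C$ depends only on $\alpha$ and $\beta$. If $m=m_n\to\infty$ and $m_n/k_n\to0$, then with probability 1, $g_n(x)\to g(x)$ at all these points.

*Proof.* (a) The sequence of de Bruijn and Erdős proceeds in passes from left to right, each splitting every gap once. We keep its points and change only their order. We may then attach independent errors to the points in advance, since revealing them in a predictable order gives the same model.

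Take the intervals $U_j$ of Step 5, and a rapidly increasing sequence of passes. When the $j$th selected pass reaches $U_j$, group the gaps there into blocks of $b=\lceil20Am\rceil$ consecutive gaps. Let $S_b$ be the sum of the errors at the $b$ right ends in a block. First split all gaps in the blocks with $S_b\le0$, and call the resulting time $n_j$. Then finish the pass. Each split is moved by only $O(|U_j|n)$ places, so the spacing constants are unchanged.

At time $n_j$, the gaps in $U_j$ have lengths $(1+o(1))h$ or $(1+o(1))h/2$, where $h$ has order $1/n_j$. By the continuity of $F$ and (9), we may replace these by $h$ and $h/2$ at negligible cost. Block $l$ then contributes $h\Xi_l$ to $\nu_{n_j}$. Apart from the end blocks, the $\Xi_l$ form a stationary 2-dependent sequence with a finite $p$th moment.

The weights are independent of the errors at the new points, so those points contribute zero to $\mathbf E\Xi_l$. Given the block sums, the error at an old point has conditional mean $S_b/b$. At least $b-2m$ old points have weight $h(1-\frac12I_{\{S_b\le0\}})$, and each contributes $\mathbf E|S_b|/(4b)$. Each of the other old points contributes at least $-A\,\mathbf E|S_b|/b$. Therefore

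$$\mathbf E\Xi_l\ge\Big(\frac{b-2m}4-2Am\Big)\frac{\mathbf E|S_b|}b\ge\frac{\mathbf E|S_b|}8 .$$

Divide $(\Xi_l)$ into three i.i.d. subsequences. Apply Lemma 1 to a nonrandom design with errors distributed as $\Xi_l-\mathbf E\Xi_l$. It follows that, if the selected pass is late enough, then with probability at least $1-2^{-j}$ every run of $N$ consecutive blocks has sum at least $N\mathbf E\Xi_l-(N+n_j^t)/j$. We also choose the pass so late that $k_{n_j}/n_j\le|U_j|/j$.

The Borel–Cantelli lemma and Lemma 2 now give $\limsup g_n(x)\ge\mathbf E|S_b|/(8b)$. By the central limit theorem, $\inf_b\mathbf E|S_b|/\sqrt b>0$, which proves (a).

(b) Here $\sum_{x_i\in J}w_i=|J|+O(m/n)$, so Lemma 2(ii) applies. Fix an integer $l_0\ge0$ with $2^{l_0}\le m$. For $0\le l\le l_0$, consider the nested partitions into cells of length $2^l/n$. For large $n$, a cell $I$ of level $l$ contains at most $Q=\lceil C2^l\rceil$ inputs. Let $S(I)$ be the sum of their errors.

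The function $\psi(s,q)=(s^2+\sigma^2q)^{1/2}$ is 1-Lipschitz in $s$. By Jensen's inequality, $\mathbf E\psi(s+Z,q-1)\le\psi(s,q)$. When $X_i$ enters a cell with current sum $s$ and $q\ge1$ unused places out of $Q$, put

$$\phi_i(z)=\psi(s+z,q-1)-\mathbf E\psi(s+Z,q-1).$$

Put $\phi_i=0$ if no place is left. Telescoping gives $|S(I)|\le\sigma\sqrt Q+\sum_{X_i\in I}\phi_i(Z_i)$. By Lemma 1, summing over the cells of level $l$ in $J$,

$$(17)\qquad \frac1n\sum_{I\subset J}|S(I)|\le C\sigma2^{-l/2}|J|+\text{negligible}.$$

Consecutive weights differ by at most $\Delta_n/m$. Hence $nw_i$ varies by at most $C2^l/m$ within a cell of level $l$. For a nonempty cell let $c(I)$ be the value of $nw_i$ at its first input. If $x_i\in I_0\subset\dots\subset I_{l_0}$, then

$$nw_i=c(I_{l_0})+\sum_{l<l_0}[c(I_l)-c(I_{l+1})]+[nw_i-c(I_0)].$$

By (10), we may assume that $J$ is a union of cells of level $l_0$. Now (17) and (9) give, up to a negligible term,

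$$|\nu_n(J)|\le C\sigma\Big(2^{-l_0/2}+\sum_{l<l_0}\frac{2^{l/2}}m+\frac1m\Big)|J|\le C'\sigma2^{-l_0/2}|J| .$$

For fixed $m$, choose $2^{l_0}>m/2$. If $m_n\to\infty$, every fixed $l_0$ is eventually admissible. Lemma 2 completes the proof. $\square$

## 4. APPLICATIONS IN DYNAMICAL SYSTEM IDENTIFICATION

Let a stable linear system of unknown order have transfer function $H(j\omega)$. Its amplitude response $g(\omega)=|H(j\omega)|$ is measured on a band normalized to $[0,1]$, with a separate sinusoidal test at each frequency. As in [8], the readings follow (1). An experimenter looking for a notch may refine the grid sooner where the readings are low.

The design of Theorem 1 uses $g$, and its error is guaranteed only along a subsequence. The following rule has neither feature. Choose a level $c$ and numbers

$$0<\kappa<\tfrac12,\qquad 1<\gamma<1/(1-\kappa),$$

with $\ln\kappa/\ln(1-\kappa)$ irrational. Give a gap $I$ the priority $|I|$ if the reading at its right end is at most $c$, and the priority $|I|/\gamma$ otherwise. At each step, split a gap of highest priority so that its left piece has length $\kappa|I|$. Without the factor $\gamma$ this is Kakutani's procedure [12]. Put

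$$\mu=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa).$$

**Theorem 3.** This design satisfies (2) with $\alpha=\kappa/(\gamma\mu)$ and $\beta=\gamma/\mu$. If $Z$ has a continuous distribution and the weights are (4) with $\theta=1$, then with probability 1

$$(18)\qquad g_n(x)\to g(x)+\frac{\kappa\ln\gamma}\mu\,\mathbf E[Z;\,Z>c-g(x)]$$

at every continuity point $x\in(0,1)$.

*Proof.* All possible gaps are nodes of a fixed binary tree. The negative logarithms of the lengths of the nodes containing a uniform random point form a nonarithmetic renewal sequence with mean step $\mu$. The key renewal theorem [6, Ch. XI] shows that the number of nodes of length at least $1/\tau$ is asymptotic to $\tau/\mu$.

Next partition $[0,1]$ into nodes whose lengths are large but bounded multiples of $\ell$, and apply Blackwell's theorem [6, Ch. XI] inside each. For fixed $a>1$ and $\varepsilon>0$, uniformly in $J$ and small $\ell$, this gives

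$$(19)\qquad \Big|\sum_{I\subset J,\ \ell\le|I|<a\ell}|I|-\frac{\ln a}\mu|J|\Big|\le\varepsilon|J|+C_\varepsilon\ell ,$$

where the sum is over nodes.

Let a gap be due at the reciprocal of its priority. Since $\gamma(1-\kappa)<1$, children are due after their parent, so splits occur in order of due time. At clock time $\tau$, all nodes longer than $\gamma/\tau$ have been split, and none shorter than $1/\tau$. Thus all gaps have lengths in $[\kappa/\tau,\gamma/\tau]$, and

$$(1-o(1))\,\tau/(\gamma\mu)\le n\le(1+o(1))\,\tau/\mu .$$

This proves (2).

Let $\tau$ be an integer, and let $n$ be the time at which all splits due by $\tau$ have been made. Call a node *critical* if $1/\tau\le|I|<\gamma/\tau$. Critical nodes are not nested, and their ends have all been measured. Consider the nonrandom partition obtained by splitting every node of length at least $1/\tau$, and let $d(y)$ be the length of its gap ending at $y$.

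The weight of $X_i$ is $d(X_i)$, increased by $\kappa|I|I_{\{Y_i>c\}}$ if $X_i$ is the right end of a critical node $I$. So its weighted error is a predictable function of $Z_i$. Multiply this function by $\tau$, center it, and apply Lemma 1 with $\tau$ indexing the sequences. Writing $y_I$ for the right end of $I$, we obtain

$$\nu_n(J)=\kappa\sum_{I\subset J\text{ critical}}|I|\;\mathbf E[Z;\,Z>c-g(y_I)]+\text{negligible}.$$

The splits made between the clock times $\tau$ and $\tau+1$ change $\nu_n(J)$ negligibly, by (10) and by (19) with $a$ close to 1. So the estimate holds at all times. The expectation is continuous in its threshold. Hence (19) with $a=\gamma$, and Lemma 2 on small neighborhoods of $x$, give (18). $\square$

As $\kappa\uparrow\frac12$ and $\gamma\downarrow1$, the spacing constants tend to the optimal pair. For normal errors the bias in (18) is positive at every frequency. With $\kappa=2/5$ and $\gamma=3/2$, it is about $0.096\,\sigma$ wherever $g(\omega)=c$, however many tests are made.

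The same readings nevertheless identify the system. By Theorem 2, the weights (16) with $m_n=\lceil\ln n\rceil$ recover the amplitude response with probability 1 at every interior frequency. This holds for every feedback design satisfying (2). The conclusions apply equally to a continuous phase response, and to a step response sampled in repeated experiments with independent errors.
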